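# Random perceptrons favour Boolean functions that take many conditions to specify

Claude

*Autonomous unpublished manuscript*

## Abstract

The parameters for which a perceptron computes a given Boolean function form a polyhedral cone. It has been conjectured that the functions favoured at initialisation are those whose cones are cut out by few linear conditions. We count these conditions for the function computed by a Gaussian perceptron with $n$ inputs, with or without a threshold bias term. With probability tending to one, their number is
$$\big(\sqrt{2\pi/3}+o(1)\big)\,n^{3/2}.$$
The average over all expressible functions is only of order $n$, so the conjectured relation is reversed for large $n$. More generally, for each fixed $k$ we determine, up to a negligible set of exceptions, which $k$ outputs can be changed without affecting any others. They are those whose margin ranks lie in a Euclidean ball of radius $\sqrt{2\pi/3}\,n^{3/2}$.

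## 1 Introduction

Sampling the parameters of a neural network induces a prior $P(f)$ on functions. This prior is far from uniform, which has been proposed as a reason why networks generalise (Valle-Pérez et al., 2019). Mingard et al. (2019) studied it for the perceptron on $\{0,1\}^n$. They proved that, without a threshold bias term, the number $T$ of inputs mapped to $1$ is uniformly distributed. They also found large differences in probability between functions with the same $T$.

To explain these differences they considered the minimal set of linear conditions on the weights that produces a function. In their Section 4.3 and Appendix F they conjecture that most functions need about $n$ conditions. They also conjecture that, for Gaussian weights, having more conditions on three or more weights correlates with lower probability. This suggests a question: *how many conditions does the function of a randomly initialised perceptron have?*

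In learning theory this quantity is called the specification number. For perceptrons with a bias term it ranges from $n+1$ to $2^n$. Its uniform average was bounded by $n^2$ by Anthony et al. (1995), by $2(n+1)$ by Doliwa et al. (2014), and by $2n$ by Anthony (2026). These bounds give all cones equal weight. We know of no earlier nontrivial bound under the prior.

The closest result comes from stochastic geometry. Kabluchko (2021) showed that, in an isotropic Poisson hyperplane tessellation of $\mathbb R^d$, the cell containing the origin has asymptotically $\sqrt{2\pi/3}\,d^{3/2}$ facets in expectation. He also treated faces of every fixed codimension. His proof uses exact formulae for independent random hyperplanes, whereas the hyperplanes of a perceptron are deterministic.

Work on number partitioning shows that a *bounded* number of the smallest signed sums of random weights behave independently (Bauke et al., 2004; Borgs et al., 2005; Bovier & Kurkova, 2005). We need to control about $n^{3/2}$ of them, all generated by only $n+1$ parameters. We show that the Poisson constants nevertheless hold, and that they hold for almost every initialisation.

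## 2 Summary of key results

1. In Section 4.1 we characterise the sets of $k$ inputs on which the function of a Gaussian perceptron can be changed. This gives the asymptotic number of expressible functions at each fixed Hamming distance from it.
2. In Section 4.2 we deduce that the function has $(\sqrt{2\pi/3}+o(1))n^{3/2}$ conditions, and we identify them up to a vanishing fraction.
3. In Section 5.1 we show that the number of conditions is positively correlated with $P(f)$ for large $n$.
4. In Section 5.2 we show that the gap between $n$ and $n^{3/2}$ persists among functions of almost the same entropy.

The main theorem is proved in full in Appendices A–E.

## 3 Definitions, terminology, and notation

**Definition 3.1 (Gaussian perceptron).** Fix $\sigma_b\ge0$. Let $w\sim\mathcal N(0,I_n)$ and $b\sim\mathcal N(0,\sigma_b^2)$ be independent, and let $f(x)=\mathbf 1[\langle w,x\rangle+b>0]$ on $\{0,1\}^n$. The law of $f$ is $P$. The set of expressible functions is $\mathbb F$, with $b=0$ imposed when $\sigma_b=0$. Those that map exactly $t$ inputs to $1$ form $\mathbb F_t$.

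**Definition 3.2 (Flippable sets).** A set $J$ of inputs is *flippable* for $f$ if changing the values of $f$ exactly on $J$ gives a function in $\mathbb F$. The number of flippable sets of size $k$ is $N_k(f)$. An input $x$ is *essential* if $\{x\}$ is flippable.

Crossing a facet of the cone of $f$ changes exactly one output. Hence $N_1(f)$ is the number of facets, which is the number of conditions in a minimal description of the cone. It is also the size of the smallest labelled sample that determines $f$ within $\mathbb F$ (Zuev, 1991; Anthony, 2026, Theorem 3.3).

**Definition 3.3 (Margin rank).** List the inputs in increasing order of $|\langle w,x\rangle+b|$. The position of $x$ in this list is $\operatorname{rank}(x)$.

We write $h_*=\sqrt{2\pi/3}\approx1.447$ and $z_+=\max(z,0)$. The abbreviation w.h.p. means with probability tending to $1$ as $n\to\infty$.

## 4 The conditions of a random perceptron

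### 4.1 Which outputs can be changed

**Theorem 4.1.** *Fix $k\ge1$ and $\sigma_b\ge0$. For a Gaussian perceptron, w.h.p. the equivalence*
$$J\text{ is flippable}\iff\sum_{x\in J}\operatorname{rank}(x)^2\le\frac{2\pi}{3}\,n^3$$
*holds for all but $o(n^{3k/2})$ sets $J$ of size $k$. Consequently*
$$\frac{N_k(f)}{n^{3k/2}}\longrightarrow\frac{(\pi^2/6)^{k/2}}{k!\,\Gamma(1+k/2)}\qquad\text{in probability.}$$

*Proof sketch.* After rescaling, the perturbations $u$ of the weights that preserve $f$ form a polytope $\{u:\langle a_j,u\rangle\le\tau_j\}$. Here $a_j$ is a unit vector, and $n\tau_j$ is roughly the rank of input $j$. Flipping a set amounts to solving a linear programme.

We construct approximate primal and dual solutions by a polynomial iteration of bounded length. Its behaviour depends only on statistics of boundedly many inputs at a time, and these agree with an independent model. For $R<\sqrt{2\pi}$ the iteration reaches the normalised value $\big(R^2-2R^3/(3\sqrt{2\pi})\big)^{1/2}$. As $R\uparrow\sqrt{2\pi}$ this tends to $h_*$ and the duality gap closes.

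Two further estimates turn approximate solutions into exact statements. A restricted isometry property lets us repair every violated primal constraint, and a bound on the diameter of the polytope controls the dual error. ∎

### 4.2 The essential inputs

**Corollary 4.2.** *For a Gaussian perceptron, the following hold w.h.p.*

1. *$N_1(f)=(h_*+o(1))n^{3/2}$. Up to $o(n^{3/2})$ exceptions, the essential inputs are the $h_*n^{3/2}$ inputs of smallest margin.*
2. *Among sets of $k$ essential inputs, the flippable fraction is $\pi^{k/2}/(2^k\Gamma(1+k/2))+o(1)$. For pairs this is $\pi/4+o(1)$.*
3. *Every essential input other than $(0,\dots,0)$ and $(1,\dots,1)$ has $(\frac12+o(1))n$ nonzero entries.*

*Proof.* Part 1 is the case $k=1$ of Theorem 4.1. Part 2 follows by comparing the positive orthant of the unit ball with $[0,1]^k$. Part 3 is shown in Appendix E. ∎

The constants in Theorem 4.1 are those of Kabluchko's expected face numbers. He noticed that they contain the volume of a ball, and conjectured an analogue of part 2 for Poisson cells. For the perceptron, Theorem 4.1 says which ball this is.

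## 5 Bias towards functions with many conditions

We use a theorem of Haussler et al. (1994): a class $\mathcal C$ of VC dimension at most $d$ contains at most $d|\mathcal C|$ unordered pairs of functions that differ at exactly one input. Every subclass of $\mathbb F$ has VC dimension at most $n+1$.

### 5.1 The sign of the correlation

Let $N_1^+(f)$ count the conditions of $f$ that involve more than two weights.

**Corollary 5.1.** *The set $\mathbb H=\{f\in\mathbb F:N_1^+(f)\ge n^{3/2}\}$ satisfies $P(\mathbb H)\to1$ and $|\mathbb H|\le 2(n+1)n^{-3/2}|\mathbb F|$. For large $n$, $N_1^+(f)$ and $P(f)$ are positively correlated when $f$ is uniform on $\mathbb F$.*

*Proof.* Corollary 4.2 gives $P(\mathbb H)\to1$. The uniform average of $N_1^+\le N_1$ is at most $2(n+1)$, so Markov's inequality bounds $|\mathbb H|$. Finally, $|\mathbb F|$ times the covariance is the $P$-average of $N_1^+$ minus its uniform average. This is at least $P(\mathbb H)n^{3/2}-2(n+1)$. ∎

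### 5.2 Controlling for entropy

**Proposition 5.2.** *Let $b=0$.*

1. *There is a sequence $\eta_n\to0$ such that, for all but a fraction $\eta_n$ of the values $0\le t<2^n$,*
$$P\big(|N_1(f)/n^{3/2}-h_*|>\eta_n\ \big|\ T=t\big)\le\eta_n.$$
2. *For any $t_0$, give each $f\in\mathbb F_t$ the weight $2^{-|t-t_0|}$. The weighted average of $N_1$ over $\mathbb F$ is at most $\frac72(n+1)$.*

*Proof.* By Theorem 4.1 of Mingard et al. (2019), $P(T=t)=2^{-n}$ for $0\le t<2^n$. Part 1 therefore follows from Corollary 4.2 and Markov's inequality.

For part 2, every neighbour of a function in $\mathbb F_t$ lies in $\mathbb F_{t\pm1}$. Hence
$$\sum_{f\in\mathbb F_t}N_1(f)\le(n+1)\big(|\mathbb F_{t-1}|+|\mathbb F_t|+|\mathbb F_{t+1}|\big).$$
Multiply by $2^{-|t-t_0|}$ and sum over $t$. Three consecutive weights add up to at most $\frac72$ times the middle one. ∎

## 6 Discussion and future work

A uniformly chosen perceptron function is determined by $O(n)$ well-chosen examples, while one drawn from the Gaussian prior needs about $1.447\,n^{3/2}$. So the number of conditions is not a measure of complexity that the prior penalises. This is consistent with a bias towards low descriptional complexity. For example, with a bias term the function $f(x)=x_1$ is very simple, yet all $2^n$ inputs are essential for it.

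Our results are asymptotic and give no rate, so they do not contradict observations at small $n$. They also do not determine the mean of $N_1$, to which rare functions may contribute heavily. We expect Theorem 4.1 to hold for uniform weights too, but our proof uses Gaussianity. Another open problem is to prove Proposition 5.2(2) for a single class $\mathbb F_t$.

## Appendix A: Statistics of inputs near the decision boundary

### A.1 Local coordinates

Let $\mathbf e=(1,\dots,1)$ and identify $x$ with the sign vector $\varepsilon=2x-\mathbf e$. Put
$$G(\varepsilon)=\frac{2(\langle w,x\rangle+b)}{\sqrt n}=\zeta+\frac{\langle w,\varepsilon\rangle}{\sqrt n},\qquad\zeta=\frac{\langle w,\mathbf e\rangle+2b}{\sqrt n}.$$
From now on we condition on $b$ and $\zeta$, and assume $|b|\le M$ and $1/M\le|\zeta|\le M$. This suffices, because the excluded probability tends to $0$ when $n\to\infty$ and then $M\to\infty$. Positive constants $c,C$ may depend on $M$ and $k$. All estimates are uniform in the values conditioned on.

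Index the sign vectors other than $\pm\mathbf e$ by $j\in X$. With $\varphi$ the standard normal density, set
$$\rho=\frac{n}{2^{n+1}\varphi(\zeta)},\qquad g_j=\frac{G(\varepsilon_j)}{\rho},\qquad\tau_j=|g_j|,\qquad a_j=\frac{\operatorname{sgn}(g_j)\,\varepsilon_j}{\sqrt n}.$$
We call $g_j$ the signed margin and $\tau_j$ the margin. Since $\zeta\ne0$, every affine function can be written as $G'=\nu G-\rho\langle u,\cdot\rangle/\sqrt n$ with $\nu\in\mathbb R$ and $u\in\mathbb R^n$. Then
$$\operatorname{sgn}(g_j)\,G'(\varepsilon_j)/\rho=\nu\tau_j-\langle a_j,u\rangle.\tag{1}$$

Call sign vectors $y_1,\dots,y_m$ *generic* if $|\sum_i\prod_{a\in S}y_{ai}|\le n^{3/4}$ for every nonempty $S\subseteq[m]$. For fixed $m$, Hoeffding's inequality shows that only a fraction $O(e^{-\sqrt n/2})$ of tuples are not generic.

A *pinned law* is obtained by also conditioning the signed margins of generic $y_1,\dots,y_m$, where $m\le k$, to take given values in $[-n^2,n^2]$. The *pins* are $\mathbf e,y_1,\dots,y_m$. We allow $m=0$.

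Let $\mathcal W$ be the set of unpinned $j\in X$ with $\tau_j\le n^2$. Because $G(\varepsilon)+G(-\varepsilon)=2\zeta$, opposite vectors cannot both have margin at most $n^2$ when $n$ is large.

For a tuple $\varepsilon_1,\dots,\varepsilon_r$, let $Q$ be $1/n$ times the Gram matrix of the pins and the tuple together. The tuple is *regular* if every off-diagonal entry of $Q$ is at most $n^{-1/4}$ in absolute value.

### A.2 The joint law of a few inputs

The next lemma is a quantitative form of the factorial moment calculations of Borgs et al. (2005) and Bovier & Kurkova (2005).

**Lemma A.1.** *Under any pinned law, and for $r=O(\log n)$, the following hold.*

*(a) $\mathbb E|\mathcal W|^r\le e^{O(\log^2n)}$.*

*(b) $\mathcal W$ is regular except with probability $O(e^{-c\sqrt n})$.*

*(c) For any function $F$ with $|F|\le e^{O(\log^2n)}$,*
$$\mathbb E\sum_{\substack{j_1,\dots,j_r\in\mathcal W\\\text{distinct}}}F\big((\varepsilon_{j_a},g_{j_a})_{a\le r}\big)=\Big(\frac n2\Big)^r\,\mathbb E_\varepsilon\Big[\Psi(Q)\int_{[-n^2,n^2]^r}F(\varepsilon,g)\,dg\Big]+O(e^{-c\sqrt n}).\tag{2}$$
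*Here $\mathbb E_\varepsilon$ averages over independent uniform sign vectors. The function $\Psi$ is smooth in the off-diagonal entries of $Q$, with $0\le\Psi\le C^r$ and $\Psi(I)=1$. For fixed $r$, its derivatives of each order are bounded uniformly in $n$.*

*Proof.* Suppose $Q$ is invertible. The conditional covariance of $(G(\varepsilon_a))_{a\le r}$ is a Schur complement of $Q$, and its determinant is at least $\det Q$. So the signed margins of the tuple have joint density at most
$$(Cn2^{-n})^r(\det Q)^{-1/2}.\tag{3}$$
As $nQ$ is an integer matrix, $\det Q\ge n^{-r-m-1}$. The tuple therefore lies in $\mathcal W$ with probability at most $(n^C2^{-n})^r$.

(a) A subspace of dimension $d$ contains at most $2^d$ sign vectors. So at most $2^r\,2^{nr'}\,2^{(r'+m+1)r}$ tuples of length $r$ have rank $r'$ modulo the pins. Apply the preceding bound to $r'$ independent members and sum over $r'$.

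(b) For large $n$, every sign pattern occurs among the coordinates of a generic tuple. An identity $(\mu_0+\sum_a\mu_a\sigma_a)^2=1$ for all signs $\sigma_a$ forces all but one coefficient to vanish. Hence the span of $\mathbf e$ and a generic tuple contains no sign vectors except these vectors and their negatives.

In particular, each possible member $\varepsilon$ of $\mathcal W$ is linearly independent of the pins. A union bound excludes those for which $(y_1,\dots,y_m,\varepsilon)$ is not generic. Any two remaining members are then linearly independent modulo the pins. A second union bound excludes pairs with $|\langle\varepsilon,\varepsilon'\rangle|>n^{3/4}$. Each union bound costs at most $n^Ce^{-\sqrt n/2}$.

(c) Let $\Psi(Q)$ be the conditional density of $(G(\varepsilon_a))_{a\le r}$ at $0$, divided by $\varphi(\zeta)^r$ and multiplied by a smooth cutoff. Take the cutoff to be $1$ for $\|Q-I\|\le\frac14$ and $0$ for $\|Q-I\|\ge\frac12$. The stated properties of $\Psi$ follow from the formula for a Gaussian density.

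For a regular tuple we have $\|Q-I\|=o(1)$, and the conditional mean has norm $O(\sqrt r)$. The density therefore varies by a factor $1+O(2^{-n/2})$ on $[-\rho n^2,\rho n^2]^r$. So on $[-n^2,n^2]^r$ the signed margins have density
$$(n2^{-n-1})^r\,\Psi(Q)\,(1+O(2^{-n/2})).$$
Sum this over regular tuples. Irregular tuples contribute $O(e^{-c\sqrt n})$ to the left of (2), by (a), (b) and Cauchy–Schwarz. They contribute the same order to the right, by Hoeffding's inequality. ∎

Taking $r=1,2$ in (2) and using Chebyshev's inequality gives, for any $L=L(n)\in[1,n^2]$,
$$\frac{|\{j\in\mathcal W:\tau_j\le L\}|}{nL}\to1\quad\text{in probability.}\tag{4}$$

**Lemma A.2.** *Fix $r$. Let $\mathcal O\subseteq[r]\times[n]$ have bounded size, with $d_i$ elements in column $i$. Then*
$$\mathbb E_\varepsilon\Big[\Psi(Q)\prod_{(a,i)\in\mathcal O}\varepsilon_{ai}\Big]=O\big(n^{-\sum_i\lceil d_i/2\rceil}\big).$$
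*If $m=0$, $r=2$ and $\mathcal O=\{1,2\}\times\{i,i'\}$ with $i\ne i'$, the expectation is $n^{-2}\big((\zeta^2-1)^2+o(1)\big)$.*

*Proof.* Obtain $Q'$ from $Q$ by deleting, off the diagonal, the contributions of the columns that meet $\mathcal O$. Expand $\Psi$ about $Q'$. A term of order $d$ carries a factor $n^{-d}$ and is a product of $d$ pairs of entries, each pair lying in one column. If $d<\sum_i\lceil d_i/2\rceil$, the term omits some variable of $\mathcal O$, and its contribution averages to zero. The Taylor remainder gives the bound.

In the special case, the only surviving term of order two is $n^{-2}\,\mathbb E\,\partial_q^2\Psi(Q')$, where $q=\langle\varepsilon_1,\varepsilon_2\rangle/n$. The remainder is $O(n^{-3})$, and $Q'\to I$ in probability. The bivariate normal density with correlation $q$ satisfies $\partial_q=\partial_{z_1}\partial_{z_2}$. Hence $\partial_q^2\Psi(I)=(\varphi''(\zeta)/\varphi(\zeta))^2=(\zeta^2-1)^2$. ∎

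### A.3 Graph statistics

Let $A$ be the matrix with rows $a_j$, $j\in\mathcal W$. Let $H$ be a fixed bipartite multigraph on *row* and *column* vertices, with $\ell$ components. Each row vertex $v$ carries a bounded integrable function $\phi_v$ on $[0,\infty)$, and each column vertex $v$ carries a set $S_v\subseteq[m]$. Define
$$\Sigma(H)=n^{-\ell}\sum_{j(\cdot),\,i(\cdot)}\ \prod_{v\text{ row}}\phi_v(\tau_{j(v)})\prod_{v\text{ column}}\ \prod_{a\in S_v}y_{a,i(v)}\prod_{vv'\in E(H)}A_{j(v)i(v')}.$$
The sum is over injective labellings of the row vertices by $\mathcal W$ and of the column vertices by $[n]$.

**Lemma A.3.** *Let $H$ be connected. If $H$ is a tree with every edge doubled and all $S_v$ are empty, then $\Sigma(H)\to\prod_v\int\phi_v$ in probability. Otherwise $\Sigma(H)\to0$ in probability.*

*Proof.* We first compute $\mathbb E\Sigma(H)$ from (2), allowing $H$ to be disconnected. The integral over $g$ vanishes unless every row vertex has even degree, so assume this.

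Let $\mathcal O$ be the set of adjacent pairs with odd multiplicity, and let $s$ be the number of column vertices of odd degree. By Lemma A.2,
$$\mathbb E\Sigma(H)=O\big(n^{|V(H)|-\ell-(|E(H)|+|\mathcal O|)/2-s/2}\big).$$
The quantity $(|E(H)|+|\mathcal O|)/2$ is at least the number of adjacent pairs, which is at least $|V(H)|-\ell$. So the exponent is negative unless the underlying graph is a forest, all multiplicities are at most $2$, and $s=0$.

In that case $\mathcal O$ is a forest with all degrees even, so it is empty. Now $\mathbb E_\varepsilon\Psi(Q)\to1$, and the pins are generic. Hence $\mathbb E\Sigma(H)$ tends to the product over components of the stated limits.

For connected $H$ we have $\Sigma(H)^2=\Sigma(H\sqcup H)+n^{-1}\sum_{H'}\Sigma(H')$. Here $H'$ runs over the finitely many ways of gluing two copies of $H$ along at least one vertex. Therefore the variance tends to zero. ∎

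## Appendix B: Approximate primal and dual solutions

We use approximate message passing (Donoho et al., 2009). Building certificates for linear programmes in this way, and proving universality through graph expansions, follows Bayati et al. (2015); see also Wang et al. (2024). Lemma A.3 takes the place of their assumptions on the matrix.

Work under a pinned law with $m=k$, and let $J\subset X$ index $y_1,\dots,y_k$. For a unit vector $\theta\in\mathbb R^J$ put $y=\sqrt n\sum_{j\in J}\theta_ja_j$. Given $R>0$, write
$$[F]=\int_0^\infty\mathbb EF(Z,\tau)\,d\tau,\qquad Z\sim\mathcal N(0,R^2).$$
Let $p(z,\tau)$ be a polynomial in $z$ whose coefficients are step functions of $\tau$ vanishing for $\tau>K$. Assume $[p^2]<R^2$, and set
$$\alpha=[\partial_zp],\qquad h=(R^2-[p^2])^{1/2}.$$
Starting from $u^0=Ry$ and $\lambda^{-1}=0$, iterate
$$z^s=Au^s+\lambda^{s-1},\qquad\lambda^s_j=p(z_j^s,\tau_j),\qquad u^{s+1}=hy-A^\top\lambda^s+\alpha u^s.\tag{5}$$

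To describe the limit, let $(Y_j)_{j\in J}$ be independent uniform signs and let $Y=\sum\theta_jY_j$. Put $U^0=RY$ and $U^{s+1}=hY+W^s$. Here $(W^s)$ and $(Z^s)$ are centred Gaussian sequences, independent of the signs, with
$$\mathbb EZ^rZ^s=\mathbb EU^rU^s,\qquad\mathbb EW^rW^s=\int_0^\infty\mathbb E\,p(Z^r,\tau)p(Z^s,\tau)\,d\tau.$$
By induction, every $Z^s$ has variance $R^2$.

**Lemma B.1.** *For every polynomial $\psi$ and bounded integrable $\phi$, in probability and uniformly in $\theta$,*
$$\frac1n\sum_{j\in\mathcal W}\phi(\tau_j)\psi(z_j^0,\dots,z_j^s)\to\Big(\int\phi\Big)\mathbb E\psi(Z^0,\dots,Z^s),$$
$$\frac1n\sum_{i=1}^n\psi\big((\sqrt n\,a_{ji})_{j\in J},u_i^0,\dots,u_i^s\big)\to\mathbb E\psi\big((Y_j)_{j\in J},U^0,\dots,U^s\big).$$

*Proof.* Expanding (5) writes each left side as a finite linear combination of sums over all labellings of weighted bipartite trees. Group the labellings according to which labels coincide. This gives a linear combination of statistics $\Sigma(H)$ with $H$ connected, whose coefficients are polynomial in $\theta$ and independent of $n$.

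By Lemma A.3 the limits exist, uniformly in $\theta$, and depend continuously on $\phi\in L^1$. To identify them we may assume, after enlarging $K$, that $K$ is an integer and $\phi$ vanishes beyond $K$.

Consider the following model, in which all variables are independent. The matrix $A$ consists of $K$ blocks of size $n\times n$ with $\mathcal N(0,1/n)$ entries. The margins in block $l$ are uniform on $[l-1,l]$, and the $y_a$ are uniform sign vectors. Lemma A.3 holds in this model, because odd multiplicities have expectation zero and the count of powers of $n$ is unchanged. So the model has the same limits.

For this model we apply Theorem 2.10 of Yang (2020). It concerns vectors generated from i.i.d. Gaussian vectors by polynomially bounded coordinatewise maps, and by multiplication by such blocks $B$ or their transposes. It states that empirical averages of polynomially bounded functions converge almost surely to expectations computed by the following rules.

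- The limit variable of $Bv$ is a centred Gaussian $\widehat{Bv}$ plus $\sum_{v'}\mathbb E\big[\partial v/\partial\widehat{B^\top v'}\big]\,v'$, summed over earlier products $B^\top v'$. The same holds with $B$ and $B^\top$ exchanged.
- The covariance of $\widehat{Bv}$ and $\widehat{Bv'}$ is $\mathbb E[vv']$.
- The Gaussian families belonging to different matrices, counting $B$ and $B^\top$ as different, are independent of each other and of the initial vectors.

In (5) the non-Gaussian part of $A^\top\lambda^s$ is $\alpha u^s$, and that of $Au^{s+1}$ is $-\lambda^s$. The iteration cancels both, which leaves the stated limits. ∎

**Lemma B.2.** *For each $\eta\in(0,\frac12)$ there is $\beta\in(0,\frac14)$ with the following property. Put $\kappa(\tau)=\tau-\beta(1+\tau)$. For each $\xi>0$, w.h.p. there exist $u\in\mathbb R^n$, $\lambda\in[0,\infty)^{\mathcal W}$ and $h\ge h_*-\eta$ such that*
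$$\frac{\langle\mathbf e,u\rangle^2}{n}+\sum_{j\in J}\big(\langle a_j,u\rangle-h\theta_j\sqrt n\big)^2+\sum_{j\in X\setminus J}\big(\langle a_j,u\rangle-\kappa(\tau_j)\big)_+^2\le\xi^2n,\tag{6}$$
$$\|A^\top\lambda-y\|\le\eta\sqrt n,\qquad\sum_j\tau_j\lambda_j\le(h_*+\eta)n.\tag{7}$$

*Proof.* **Choice of $p$.** Let $p_0(z,\tau)=(z-\kappa(\tau))_+$. For $\beta=0$, direct integration gives
$$[\partial_zp_0]=[(\partial_zp_0)^2]=\frac R{\sqrt{2\pi}},\qquad[p_0^2]=\frac{2R^3}{3\sqrt{2\pi}},\qquad[\tau p_0]=\frac{R^3}{3\sqrt{2\pi}}.$$
As $R\uparrow\sqrt{2\pi}$, both $R^2-[p_0^2]$ and $[\tau p_0]$ tend to $h_*^2$. By continuity we can choose $R<\sqrt{2\pi}$, and then $\beta>0$, so that $p=p_0$ satisfies
$$[(\partial_zp)^2]<1,\qquad h>h_*-\eta,\qquad\frac{[\tau p]}h<h_*+\eta,\qquad\frac{|1-\alpha|R}h<\frac\eta2.\tag{8}$$

Given $\xi$, choose $K\ge1$ with $12R^4/K\le\xi^2/4$, and a *nonnegative* $p$ of the form required in (5) that satisfies (8) and $[(p-p_0)^2]\le\xi^2/8$. To obtain such a $p$, truncate $p_0$ at a large $K$ and replace $\kappa$ by a step function. On each step, approximate the Lipschitz function $((z-\kappa)_++\epsilon)^{1/2}$, with $\epsilon$ small, by a polynomial in the Gaussian Sobolev space $W^{1,4}$, where polynomials are dense. Then square this polynomial.

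**Convergence.** Let $\Delta_s=\mathbb E(U^{s+1}-U^s)^2=\mathbb E(Z^{s+1}-Z^s)^2$. Expand $p$ in Hermite polynomials and use $1-q^l\le l(1-q)$ for $|q|\le1$. This gives
$$\Delta_{s+1}=\int\mathbb E\big(p(Z^{s+1},\tau)-p(Z^s,\tau)\big)^2d\tau\le[(\partial_zp)^2]\,\Delta_s.$$
So we can fix $s$ with $\Delta_{s+1}\le\xi^2/8$ and $\sqrt{\Delta_s}/h<\eta/2$. Take $u=u^{s+1}$ and $\lambda=\lambda^s/h$.

**The dual solution.** By (5),
$$A^\top\lambda^s-hy=-(1-\alpha)u^s-(u^{s+1}-u^s).$$
Lemma B.1 and (8) now give (7).

**The primal solution.** By Lemma B.1, the first two terms in (6) are $o(n)$. We split the last sum into three ranges.

For $\tau_j\le K$, the identity $\langle a_j,u\rangle=z_j^{s+1}-\lambda_j^s$ gives
$$\langle a_j,u\rangle-\kappa(\tau_j)\le(p_0-p)(z_j^{s+1},\tau_j)+\lambda_j^{s+1}-\lambda_j^s.$$
The Gaussian law is determined by its moments, so Lemma B.1 extends to the polynomially bounded, almost everywhere continuous function $(p_0-p)^2\mathbf 1[\tau\le K]$. This range therefore contributes at most
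$$\big(2[(p_0-p)^2]+2\Delta_{s+1}+o(1)\big)n\le(\xi^2/2+o(1))n.$$

For $K<\tau_j\le n^2$ we have $\langle a_j,u\rangle=z_j^{s+1}$ and $\kappa(\tau_j)\ge\tau_j/2$. Since $(z-\tau/2)_+^2\le4z^4/\tau^2$, this range contributes at most $(12R^4/K+o(1))n\le(\xi^2/4+o(1))n$.

Terms with $\tau_j>n^2$ vanish, because $\|u\|=O(\sqrt n)$ w.h.p. ∎

## Appendix C: Repairing violated constraints

In Appendices C and D we take $m=0$. We also need *resampled* margins $\tau'_j$, which given $\mathcal W$ are independent and uniform on $[0,n^2]$.

Call a set of sign vectors *stable* if its matrix $Q$, which includes $\mathbf e$, has all eigenvalues in $[\frac14,4]$. Call $I\subseteq\mathcal W$ *light* if $\sum_{j\in I}\log(3+\tau_j)\le\delta n$. The next lemma is a restricted isometry property (Candès & Tao, 2005). Its first step is a robust variant of a theorem of Odlyzko (1988).

**Lemma C.1.** *There is $\delta>0$ such that every light set is stable, except with probability $O(e^{-c\sqrt n})$. The same holds for resampled margins.*

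*Proof.* Let $c_0$ be a small absolute constant. Call a set of $r$ sign vectors *bad* if $\det Q\ge c_0^24^{-r}$ and one of the following holds.

- (i) The set is not stable.
- (ii) The set is stable, and some sign vector $\varepsilon'$ lies within $c_0\sqrt n$ of the span of the set and $\mathbf e$, although its inner products with all these vectors are at most $n^{3/4}$ in absolute value.

**Bad sets are rare.** We claim there are $\delta_0,c_1>0$ such that $r\le\delta_0n$ independent uniform sign vectors form a bad set with probability at most $e^{-c_1n}$. After multiplying the coordinates by random signs, we may treat $\mathbf e$ as one more uniform vector $\varepsilon_0$.

The singular values of a random $(r+1)\times n$ sign matrix lie within $C(\sqrt{r+1}+s)$ of $\sqrt n$ with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.6.1). This handles (i).

In case (ii), the projection of $\varepsilon'$ onto the span has a coefficient vector of norm at most $2$. Replace it by a point $\mu$ of a $c_0$-net of that ball, which has at most $(1+4/c_0)^{r+1}$ points. Then $v=\sum_a\mu_a\varepsilon_a$ satisfies $\|v-\varepsilon'\|\le3c_0\sqrt n$. Consequently $|\langle v,\varepsilon_a\rangle|\le4c_0n$ for all $a$, and at least $3n/4$ coordinates satisfy $\big||v_i|-1\big|\le6c_0$.

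Fix $\mu$. If some $|\mu_a|\ge8c_0$, the first consequence has probability at most $2e^{-2c_0^2n}$, by Hoeffding's inequality. Otherwise, for small $c_0$, each coordinate satisfies $\big||v_i|-1\big|\le6c_0$ with probability at most $\frac12$. This follows from Chebyshev's inequality when $\|\mu\|\le\frac12$, and from the Berry–Esseen theorem when $\|\mu\|>\frac12$. The second consequence then has probability at most $e^{-n/8}$. A union bound over the net proves the claim.

**No light set is bad.** There are at most $e^{-c_1n}2^{nr}/r!$ bad sets of size $r\le\delta_0n$. By (3), for any $\gamma\in(0,1)$,
$$\mathbb E\sum_{\substack{I\subseteq\mathcal W\text{ bad}\\|I|\le\delta_0n}}\ \prod_{j\in I}\frac{\gamma}{(3+\tau_j)^2}\le e^{-c_1n}\sum_r\frac{(C\gamma n)^r}{r!}.$$
The same bound holds for resampled margins, since resampling averages the density. Choose $\gamma$ so that the right side is at most $e^{-c_1n/2}$.

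For a light set the product is at least $e^{-(2+\log(1/\gamma))\delta n}$, which exceeds $e^{-c_1n/4}$ for a small enough $\delta\le\delta_0$. By Markov's inequality, no light set is bad, except with probability $e^{-c_1n/4}$.

**Conclusion.** Suppose that $\mathcal W$ is regular and no light set is bad. Let $I$ be a minimal unstable light set, of size $r$, and delete one element $\varepsilon'$. The remaining set is light and stable, so its determinant is at least $4^{-r}$. It is not bad, so $\varepsilon'$ lies further than $c_0\sqrt n$ from its span with $\mathbf e$. Hence $I$ has determinant at least $c_0^24^{-r}$ and is bad, a contradiction. ∎

We deduce a weighted form of Kashin's representation (compare Lyubarskii & Vershynin, 2010). Put $a_0=\mathbf e/\sqrt n$.

**Lemma C.2.** *Suppose every light set is stable, and let $C_1=7\sqrt{2/\delta}$. For every $v\in\mathbb R^{X\cup\{0\}}$ there is $d\in\mathbb R^n$ with $\langle a_0,d\rangle=v_0$ and*
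$$|\langle a_j,d\rangle-v_j|\le C_1(1+\tau_j)\|v\|/\sqrt n\qquad(j\in X).$$

*Proof.* Write $\omega_j=1+\tau_j$ and $\Lambda=\delta n/2$. Every subset of $X$ with $\sum\omega_j^2\le\Lambda$ is light, and hence stable. For $\lambda\in\mathbb R^{X\cup\{0\}}$ put $S=\sum_{j\in X}\omega_j|\lambda_j|$. We claim that
$$\|\lambda\|\le2\Big\|\sum_j\lambda_ja_j\Big\|+\frac{7S}{\sqrt\Lambda}.\tag{9}$$
This is clear if $S=0$. Otherwise let $I=\{j\in X:|\lambda_j|>\omega_jS/\Lambda\}$, so that $\sum_I\omega_j^2\le\Lambda$. Split $\lambda=\lambda'+\lambda''$, where $\lambda'$ is the restriction to $I\cup\{0\}$.

The vector $\lambda''$ lies in the polytope
$$\Big\{\mu\in\mathbb R^X:\ |\mu_j|\le\omega_jS/\Lambda,\ \ \sum\omega_j|\mu_j|\le S\Big\},$$
on which $\|\mu\|\le S/\sqrt\Lambda$. At a vertex of this polytope, at most one coordinate is neither zero nor at its bound. The coordinates at their bounds have $\sum\omega_j^2\le\Lambda$. Stability therefore gives $\|\sum\mu_ja_j\|\le3S/\sqrt\Lambda$ at every vertex, and by convexity at $\lambda''$. Finally,
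$$\|\lambda'\|\le2\Big\|\sum\lambda'_ja_j\Big\|\le2\Big\|\sum\lambda_ja_j\Big\|+\frac{6S}{\sqrt\Lambda},$$
which proves (9).

The right side of (9) is the support function of the compact convex set
$$\big\{(\langle a_j,d\rangle+q_j)_j:\ \|d\|\le2,\ \ q_0=0,\ \ |q_j|\le7\omega_j/\sqrt\Lambda\big\}.$$
This set therefore contains the unit ball. ∎

## Appendix D: The diameter of the cone

**Lemma D.1.** *For every sufficiently large constant $K$, w.h.p. $\sum_{\tau_j\le K}a_ja_j^\top\succeq\frac{K}{4M^2}I_n$.*

*Proof.* **The whole window.** Let $V=n^{-3}\sum_{j\in\mathcal W}(\varepsilon_j\varepsilon_j^\top-I_n)$. In $\mathbb E\|V\|_F^2$, pairs of equal indices contribute $O(1/n)$. By (2) and Lemma A.2, the other pairs contribute $(\zeta^2-1)^2+o(1)$.

Put $\hat w=w/\|w\|$ and $\mu=\langle\hat w,V\hat w\rangle$. Each $j\in\mathcal W$ has $\langle w,\varepsilon_j\rangle/\sqrt n=-\zeta+o(1)$, and $\|w\|^2/n\to1$ in probability. With (4), this gives $\mu=\zeta^2-1+o(1)$ in probability. Hence
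$$\mathbb E\|V-\mu\hat w\hat w^\top\|_F^2=\mathbb E\|V\|_F^2-\mathbb E\mu^2\to0.$$
So w.h.p.
$$n^{-2}\sum_{j\in\mathcal W}a_ja_j^\top=I_n+(\zeta^2-1)\hat w\hat w^\top+o(1)\succeq\frac1{2M^2}I_n.$$

**Thinning the window.** Let $D=\sum_{j\in\mathcal W}(\mathbf 1[\tau_j\le K]-K/n^2)\,a_ja_j^\top$. It suffices to show that $\|D\|\le C\sqrt K\log K$ w.h.p., with $C$ independent of $K\ge3$.

Define $D'$ in the same way from resampled margins, and let $q=\lceil\log n\rceil$. Expand $\operatorname{tr}D^{2q}$ over tuples of at most $2q$ distinct indices. The main term of (2) is unchanged when $F$ is replaced by its average over $g$. Therefore
$$\mathbb E\operatorname{tr}D^{2q}=\mathbb E\operatorname{tr}D'^{\,2q}+o(1).\tag{10}$$
Given $\mathcal W$, the summands of $D'$ are independent and centred. Symmetrisation gives $\mathbb E\|D'\|^{2q}\le2^{2q}\,\mathbb E\|D''\|^{2q}$, where $D''=\sum_{\tau'_j\le K}\sigma_ja_ja_j^\top$ with independent uniform signs $\sigma_j$.

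Let $N$ be the number of terms in $D''$, and let $l=\lfloor\delta n/\log(3+K)\rfloor$. Work on the event of Lemma C.1 for the resampled margins, and fix a unit vector $u$. The $l$ largest values of $\langle a_j,u\rangle^2$ among these terms sum to at most $4$, so each other value is at most $4/l$. By Hoeffding's inequality,
$$|\langle u,D''u\rangle|\le4+12\sqrt{nN}/l$$
except with probability $2e^{-4.5n}$ over the signs. A $\frac14$-net of size $9^n$ then gives $\|D''\|\le8+24\sqrt{nN}/l$, except with probability $e^{-n}$.

By (2), the $q$th factorial moment of $N$ is at most $(CKn)^q$. Since $N^q\le(2q)^q+2^qN(N-1)\cdots(N-q+1)$, also $\mathbb EN^q\le(CKn)^q$. The exceptional events contribute $o(1)$ to $\mathbb E\|D''\|^{2q}$, by $\|D''\|\le|\mathcal W|$, Lemma A.1(a) and Cauchy–Schwarz. With (10) we obtain
$$\mathbb E\|D\|^{2q}\le n\,(C\sqrt K\log K)^{2q}.$$
Markov's inequality completes the proof, because $ne^{-2q}\to0$. ∎

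**Lemma D.2.** *There is a constant $L\ge2$ such that the following holds w.h.p. If $|J|\le k$ and $(\nu,u)\ne0$ satisfies $\langle a_j,u\rangle\le\nu\tau_j$ for all $j\in X\setminus J$, then $\nu>0$ and $\|u\|\le L\nu\sqrt n$.*

*Proof.* All sums here are over $\tau_j\le K$, and $l$ is as above. W.h.p. there are at most $2Kn$ terms, by (4), and $\|\sum a_j\|\le2\sqrt{Kn}$, by Lemma A.3. For every unit vector $u$, Lemmas C.1 and D.1 give
$$\frac K{4M^2}\le\sum\langle a_j,u\rangle^2\le4+\frac2{\sqrt l}\sum|\langle a_j,u\rangle|.$$
Hence, for a sufficiently large constant $K$,
$$2\sum\langle a_j,u\rangle_+=\sum|\langle a_j,u\rangle|+\sum\langle a_j,u\rangle\ge cK\sqrt{n/\log K}-2\sqrt{Kn}\ge4\sqrt n.$$
The indices in $J$ contribute at most $k$ to $\sum\langle a_j,u\rangle_+$. So for every $u\ne0$, some $j\notin J$ with $\tau_j\le K$ has $\langle a_j,u\rangle\ge\|u\|/(2K\sqrt n)$. This proves the lemma with $L=2K^2$. The case $u=0$ is immediate. ∎

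## Appendix E: Proof of Theorem 4.1

Fix $\eta\in(0,\frac12)$. Take $\beta$ from Lemma B.2, and choose $\xi$ with $C_1\xi<\min(\beta,\eta/4)$. W.h.p. the conclusions of Lemmas C.2 and D.2 hold.

**Reduction to candidates.** Suppose a set $J$ of $k$ inputs is flippable, and let $G'$ be a nonzero affine function realising the flipped function. By (1) and Lemma D.2 we may normalise $\nu=1$. This gives a vector $\bar u$ with
$$\|\bar u\|\le L\sqrt n,\qquad\langle a_j,\bar u\rangle\le\tau_j\quad(j\in X\setminus J),\qquad\langle a_j,\bar u\rangle\ge\tau_j\quad(j\in J\cap X).\tag{11}$$
In particular $\tau_j\le L\sqrt n$ on $J\cap X$. Together with Lemma A.1(b), this proves Corollary 4.2(3).

Call $J\subset X$ a *candidate* if $|J|=k$ and all its margins lie in $[1,L\sqrt n]$. By (4), w.h.p. only $O(n\cdot n^{3(k-1)/2})=o(n^{3k/2})$ flippable sets are not candidates. The same is true of the sets that satisfy the rank inequality in the theorem, because $h_*<L$.

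**Most candidates have certificates.** For a candidate put $\tau_J=(\tau_j)_{j\in J}$ and $\theta=\tau_J/\|\tau_J\|$. Call it *certified* if the objects in Lemma B.2 exist for this $J$ and $\theta$.

By (2), the expected number of candidates is $O(n^{3k/2})$, and the expected number of non-generic candidates is $o(1)$. Conditioning on the signed margins of a generic candidate gives a pinned law. Under this law the candidate is certified with probability $1-o(1)$, uniformly. So the expected number of uncertified candidates is $o(n^{3k/2})$.

**Flippable sets lie in the ball.** If $J$ is certified and flippable, then (7) and (11) give
$$\sqrt n\,\|\tau_J\|\le\langle y,\bar u\rangle=\sum_{j\notin J}\lambda_j\langle a_j,\bar u\rangle+\langle y-A^\top\lambda,\bar u\rangle\le(h_*+\eta+L\eta)\,n.$$

**Sets in the ball are flippable.** Let $J$ be certified, with $\|\tau_J\|\le(h_*-2\eta)\sqrt n$. Take $u$ from (6) and define
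$$v_0=\langle a_0,u\rangle,\qquad v_j=\langle a_j,u\rangle-h\theta_j\sqrt n\quad(j\in J),\qquad v_j=\big(\langle a_j,u\rangle-\kappa(\tau_j)\big)_+\quad(j\in X\setminus J).$$
Then $\|v\|\le\xi\sqrt n$. Let $d$ be given by Lemma C.2, and put $u'=u-d$. We have $\langle\mathbf e,u'\rangle=0$. For $j\in X\setminus J$,
$$\langle a_j,u'\rangle\le\tau_j-(\beta-C_1\xi)(1+\tau_j)<\tau_j.$$
For $j\in J$, using $\tau_j\ge1$,
$$\langle a_j,u'\rangle\ge\frac{h_*-\eta}{h_*-2\eta}\,\tau_j-2C_1\xi\tau_j\ge\Big(1+\frac\eta2-2C_1\xi\Big)\tau_j>\tau_j.$$
Replace $w$ by $w-\rho u'$ and keep $b$. This leaves $\zeta$ and the outputs at $\pm\mathbf e$ unchanged. By (1), it changes the output exactly on $J$. As $b$ is unchanged, $J$ is flippable whether or not the model has a bias term.

**From margins to ranks.** Apply (4) at finitely many multiples of $\sqrt n$ and use monotonicity. This shows that the rank of input $j$ is $n\tau_j+o(n^{3/2})$ in probability, uniformly over $\tau_j\le L\sqrt n$.

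So, apart from $o(n^{3k/2})$ sets, the equivalence can fail only when the vector of ranks has norm $(h_*+O(\eta))n^{3/2}$. There are $O(\eta\,n^{3k/2})$ such sets, with a constant independent of $\eta$. Letting $\eta\to0$ proves the first assertion.

Finally, the number of $k$-element sets of positive integers with Euclidean norm at most $h_*n^{3/2}$ is asymptotic to
$$\frac1{k!\,2^k}\cdot\frac{\pi^{k/2}}{\Gamma(1+k/2)}\big(h_*n^{3/2}\big)^k=\frac{(\pi^2/6)^{k/2}}{k!\,\Gamma(1+k/2)}\,n^{3k/2}.$$
This proves the second assertion. ∎
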